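\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Subnet-Drift Without Lyapunov Functions: A Short Proof for Semi-Decentralized Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-decentralized gradient tracking (SD-GT), due to Chen, Wang, and Brinton, combines device-to-device (D2D) mixing inside subnets with server aggregation across them. Its main convergence theorem needs no bound on data heterogeneity, and was derived from five coupled lemmas and a tuned Lyapunov function. We give a short, self-contained proof. In root-mean-square norm, the errors of the method obey three contractions driven by one scalar sequence, and a single rearrangement bounds them all. The same estimate yields the non-convex and the strongly-convex theorem, with a larger range of step sizes. The statement needs care: besides a misprint in its noise terms, the original proof replaces the server's sample means by their expectations. For that recursion we prove the result for all admissible topologies and sampling rates. If the sample means are kept, we show that the theorem is false, and our proof gives convergence under an added condition on the sample sizes.
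\end{abstract}

\section{Introduction}
\noindent In federated learning (FL), $n$ clients with private data distributions $\mathcal{D}_i$ cooperate to solve
\begin{equation*}
\min_{x\in\mathbb{R}^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\quad f_i(x)=\E_{\xi\sim\mathcal{D}_i}f_i(x;\xi).
\end{equation*}
Semi-decentralized FL splits the clients into subnets. Neighbors in a subnet exchange models often over cheap D2D links, while a server occasionally contacts a sample of each subnet.

\subsection{SD-GT and Its Convergence Theorem}
Between two server contacts, each subnet drifts toward the minimizer of its own loss. Chen, Wang, and Brinton \cite{cwb} designed SD-GT to cancel this drift with two tracking terms. Their main result \cite[Theorem~1]{cwb} concerns $T$ global rounds of $K$ local steps each. For step size $\gamma<\cO(p^2q/(KL))$, it bounds the average squared gradient norm by
\begin{equation}
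\cO\Big(\frac{\cH^1}{TK\gamma}+L\gamma\sigma^2+\frac{L^2K\gamma^2\sigma^2}{p^4q^2}\Big).
\label{target}
\end{equation}
Here $L$ is the smoothness constant, $\sigma^2$ the gradient variance, $p$ and $q$ measure sampling and D2D mixing, and $\cH^1$ is the initial value of a Lyapunov function.

Two points about this statement must be settled first. (i) As printed in \cite{cwb}, both noise terms carry an extra factor $K\gamma$. This is a misprint: the printed bound fails even for ordinary SGD (Sec.~\ref{sec:V}), the recursion in its proof gives \eqref{target}, and the journal version \cite{cwbj} removes the factor. (ii) The theorem is stated for the server model averaged over the sample sets, and its proof makes the same replacement inside the updates. We call the resulting recursion the \emph{averaged uplink}. For the \emph{sampled uplink} in the pseudocode of \cite{cwb}, the theorem is false without a further hypothesis (Proposition~\ref{prop}).

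The original proof bounds five squared quantities in terms of one another, and then finds weights for which the cross terms cancel. This leads us to ask:
\begin{center}
\textit{Can subnet-drift be bounded directly, without balancing a system of coupled recursions?}
\end{center}
It can, by using norms in place of their squares. We collect the gradient, the noise, and the unknown drift itself into one number $u_t$ per round. The triangle inequality bounds the drift by a small multiple of $u$ over the whole run, and we then solve for the drift.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We write both uplinks as one recursion with a sampling variance factor $\kappa$, which is zero for the averaged uplink and under full participation (Sec.~\ref{sec:III}).
\item For $\kappa=0$ we prove \eqref{target}, with $p^2q$ improved to $p\min(p,q)$ and $L\gamma\sigma^2$ to $L\gamma\sigma^2/n$. The proof consists of two short lemmas and the usual descent step. It has no Lyapunov weights and no separate growth estimate for the local steps. The same lemmas cover small $\kappa>0$, and give the strongly-convex theorem without the $4\times4$ matrix recursion of \cite{cwb} (Sec.~\ref{sec:IV}).
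\item We give a two-client problem on which the sampled uplink diverges for every small step size (Sec.~\ref{sec:V}).
\end{itemize}

\section{Related Works}
\textbf{Tracking in hierarchical FL.} The only earlier analyses of SD-GT that we know are \cite{cwb} and \cite{cwbj}, and both use Lyapunov functions. The latter adds the convex case and already states the $1/n$ factor. We keep the tracking errors $Y^t,Z^t$ of \cite{cwb}, which are two-level versions of those used for SCAFFOLD \cite{scaffold} and for tracking with local steps \cite{kgt}. Fang et al.\ \cite{fang} use two corrections on a tree network. Rodio et al.\ \cite{rodio} analyze the error caused by server sampling in semi-decentralized SGD, without tracking and under bounded heterogeneity.

\textbf{Proof techniques.} Bounding norms of entire sequences around a feedback loop is the small-gain method, which Nedi\'c, Olshevsky, and Shi \cite{nos} applied to deterministic gradient tracking with weighted maximum norms. We use a mean-square version. Summing the consensus error over time before inserting it into the descent inequality is also established practice \cite{lian,nguyen}. Our contribution is to reduce both timescales and the sampling error of SD-GT to one such loop. Inequality \eqref{perturbed} is from \cite{scaffold}, and the step size tuning follows \cite{koloskova}. A two-agent matrix with a negative eigenvalue, as in Sec.~\ref{sec:V}, is used in \cite{acs} to bound the steady-state error of ordinary gradient tracking from below.

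\section{The SD-GT Method}
\label{sec:III}
We describe the network (Sec.~\ref{sec:IIIA}), restate the updates in matrix form (Sec.~\ref{sec:IIIB}), and define the two uplinks (Sec.~\ref{sec:IIIC}).

\subsection{Network Model and Timescales}
\label{sec:IIIA}
Subnet $s\in\{1,\dots,S\}$ has $m_s$ clients and a doubly stochastic mixing matrix $W_s$. Let $J_s=\mathbf{1}\mathbf{1}^\top/m_s$ and
\begin{gather*}
W=\mathrm{diag}(W_1,\dots,W_S),\quad P=\mathrm{diag}(J_1,\dots,J_S),\\
J=\mathbf{1}\mathbf{1}^\top/n .
\end{gather*}
Then $PW=WP=P$, the spectral norm of $W$ is one, and $J$, $P-J$, $I-P$ are orthogonal projections.

Each global round $t$ has $K$ local steps, and we put $\eta=K\gamma$. After these steps the server draws a fresh uniform subset of $h_s\ge1$ clients from each subnet $s$. The diagonal $0$--$1$ matrix $D^t$ marks the chosen clients.

\subsection{Learning Model}
\label{sec:IIIB}
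Client variables are the rows of $n\times d$ matrices, and a vector is identified with the matrix having that vector in every row. Row $i$ of $\nabla F(X)$ is $\nabla f_i(X_i)$. The server model $x^t$ and the local models $X^{t,k}$ start at $x^1=X^{1,1}=x^0$, and the tracking terms start at $y^1=z^1=0$.

\textbf{In-subnet Updates.} Let $g^{t,k}$ be the stochastic gradients at $X^{t,k}$, and let $g^t=\frac1K\sum_{k=1}^Kg^{t,k}$. The clients compute
\begin{align}
X^{t,k+1}&=W\big(X^{t,k}-\gamma(g^{t,k}+y^t+z^t)\big),\label{local}\\
z^{t+1}&=Wz^t-(I-W)g^t.\label{z}
\end{align}

\textbf{Global Aggregation.} The clients' messages are the rows of
\begin{equation*}
U^t=X^{t,K+1}-X^{t,1}+\eta y^t.
\end{equation*}
The server obtains an estimate $\hat U^t$ of the subnet means $PU^t$ and sets $x^{t+1}=x^t+J\hat U^t$. It replies only to the chosen clients:
\begin{align}
X^{t+1,1}&=(I-D^t)X^{t,K+1}+D^tx^{t+1},\label{reset}\\
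y^{t+1}&=(I-D^t)y^t+D^t(I-J)\hat U^t/\eta.\notag
\end{align}
Thus subnet $s$ has weight $m_s/n$, as in the proofs of \cite{cwb}. The pseudocode there has weight $1/S$, which is the same for subnets of equal size.

\subsection{Connection with the Original Analysis}
\label{sec:IIIC}
\textbf{Case 1: Sampled uplink.} On each subnet, $\hat U^t$ is the mean of the chosen rows of $U^t$. This is Algorithm~1 of \cite{cwb}. Put
\begin{equation*}
\kappa=\max_s\frac{m_s-h_s}{h_s(m_s-1)},\qquad\text{with }0/0=0.
\end{equation*}

\textbf{Case 2: Averaged uplink.} The sample mean is replaced by its expectation, $\hat U^t=PU^t$, and we put $\kappa=0$. This is the update that \cite{cwb} uses for the server model $\overline{x}_{\rm g}^t$ in its Lemmas 3 and 7, and for $y^t$ in its Lemma 5. It can be realized by summing $U^t$ along a spanning tree of each subnet.

In both cases let $\delta^t=(PU^t-\hat U^t)/\eta$. Conditionally on everything before the draw of $D^t$, this matrix has mean zero, and the variance formula for sampling without replacement gives
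\begin{equation}
\eta^2\,\E|\delta^t|_F^2\le\kappa\,\E|(I-P)U^t|_F^2 ,\label{var}
\end{equation}
where $|\cdot|_F$ is the Frobenius norm. By \eqref{z}, $Pz^t=0$ for all $t$, so \eqref{local} gives $PU^t=-\eta Pg^t$. Since $P\delta^t=\delta^t$, we obtain
\begin{align}
x^{t+1}&=x^t-\eta J(g^t+\delta^t),\label{server}\\
y^{t+1}&=(I-D^t)y^t-D^t(P-J)(g^t+\delta^t).\label{y}
\end{align}

\section{Analysis}
\label{sec:IV}
We list the assumptions (Sec.~\ref{sec:IVA}) and then prove the convergence theorems (Sec.~\ref{sec:IVB}). The two supporting lemmas are proved in the appendix.

\subsection{Convergence Analysis Assumptions}
\label{sec:IVA}
These are the assumptions of \cite{cwb}, with $|\cdot|$ the Euclidean norm. The last is needed only for Theorem~\ref{thm2}. As in \cite{cwb}, $f^*=\inf f$ is finite.

\begin{assumption}\label{a1}\textbf{($L$-smooth)} Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
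\begin{assumption}\label{a2}\textbf{(Mixing Rate)} For each $s$ there is $\rho_s\in(0,1]$ such that $W_s-J_s$ has spectral norm at most $\sqrt{1-\rho_s}$.
\end{assumption}
\begin{assumption}\label{a3}\textbf{(Bounded Variance)} Stochastic gradients use fresh independent samples, are unbiased, and satisfy $\E|\nabla f_i(x;\xi)-\nabla f_i(x)|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a4}\textbf{($\mu$-strongly-convex)} Every $f_i-\frac\mu2|\cdot|^2$ is convex, where $0<\mu\le L$.
\end{assumption}

Let $\beta_s=1-h_s/m_s$ and
\begin{equation*}
p=\min_s(1-\beta_s^2),\quad q=\min_s\rho_s,\quad r=\min(p,q).
\end{equation*}
Both theorems hold under the condition
\begin{equation}
LK\gamma+\sqrt\kappa\le pr/700.\label{cond}
\end{equation}
For $\kappa=0$ this restricts only the step size. Because $r\ge pq$, it includes the whole range $\gamma<p^2q/(945KL)$ used in \cite{cwb}.

\subsection{Convergence Analysis Results}
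\label{sec:IVB}
For a random $n\times d$ matrix, let $\|V\|=(\frac1n\E|V|_F^2)^{1/2}$. For a random vector this reads $\|x\|^2=\E|x|^2$. Define
\begin{gather*}
e_t=\max_{1\le k\le K+1}\|X^{t,k}-x^t\|,\quad
\cE_t=L^2e_t^2+2L\eta\|\delta^t\|^2,\\
R=\tfrac1p\|(P-J)\nabla F(x^0)\|^2+\tfrac1q\|(I-P)\nabla F(x^0)\|^2,
\end{gather*}
and $\eps=L\eta(L\eta+\kappa)/p^2$. Thus $e_t$ is the drift and $R$ is the initial tracking error.

Let $\bar g^t=\frac1K\sum_kJ\nabla F(X^{t,k})$, and write \eqref{server} in the form $x^{t+1}=x^t-\eta(\bar g^t+N^t)$. The term $N^t$ is the average of $nK$ gradient errors plus $J\delta^t$. These are martingale differences, so $N^t$ has mean zero given the start of round $t$. Their orthogonality and Assumption~\ref{a1} give
\begin{equation}
\|N^t\|^2\le\frac{\sigma^2}{nK}+\|\delta^t\|^2,\quad
\|\bar g^t-\nabla f(x^t)\|\le Le_t.\label{split}
\end{equation}

\begin{theorem}\label{thm1}\textbf{(Non-convex)}
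Under Assumptions \ref{a1}--\ref{a3} and \eqref{cond}, let $\cH=f(x^0)-f^*+\eta\eps R$. For every $T\ge1$,
\begin{multline}
\frac1T\sum_{t=1}^T\E|\nabla f(x^t)|^2\\
\le\cO\Big(\frac{\cH}{TK\gamma}+\frac{L\gamma\sigma^2}{n}
+\frac{(L^2K\gamma^2+\kappa L\gamma)\sigma^2}{p^2r^2}\Big),\label{main}
\end{multline}
with an absolute implied constant.
\end{theorem}
\begin{proof}
By smoothness,
\begin{align*}
\E f(x^{t+1})\le{}&\E f(x^t)-\eta\E\langle\nabla f(x^t),\bar g^t\rangle\\
&+L\eta^2(\|\bar g^t\|^2+\|N^t\|^2).
\end{align*}
Use $2\langle a,b\rangle=|a|^2+|b|^2-|a-b|^2$, $L\eta\le\frac12$, and \eqref{split}:
\begin{equation*}
\|\nabla f(x^t)\|^2\le\tfrac2\eta\E[f(x^t)-f(x^{t+1})]+\cE_t+\tfrac{2L\gamma\sigma^2}{n}.
\end{equation*}
Sum over $t$ and apply Lemma~\ref{lem2} with $\omega=1$:
\begin{align*}
\frac23\sum_{t=1}^T\|\nabla f(x^t)\|^2\le{}&\frac{2(f(x^0)-f^*)}{\eta}+\frac{2TL\gamma\sigma^2}{n}\\
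&+C\eps\Big(\frac{T\sigma^2}{Kr^2}+R\Big).
\end{align*}
Dividing by $2T/3$ gives \eqref{main}.
\end{proof}

For $\kappa=0$, Theorem~\ref{thm1} implies \eqref{target} term by term. Indeed $p^2r^2\ge p^4q^2$, and the Lyapunov function of \cite{cwb} satisfies $\cH^1\ge f(x^0)-f^*+c_0\eta^3R$ with $c_0\ge L^2/p^2$, so $\cH\le\cH^1$.

For the sampled uplink, \eqref{cond} gives $\kappa\le p^2r^2$, so the noise terms are again at most those of \eqref{target}. The initial term $\cH$ gains $\kappa L\eta^2R/p^2$. Since $\kappa\le1/\min_sh_s$, the condition can be met for given $p$ and $q$ once the samples are large. We do not claim that it is sharp.

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, let $\kappa=0$. Fix a step size $\bar\gamma$ satisfying \eqref{cond}, and let $\bar\cH>0$ bound the value of $\cH$ at $\bar\gamma$. For some $\gamma\le\bar\gamma$, the left side of \eqref{main} is
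\begin{equation*}
\cO\bigg(\sqrt{\frac{\bar\cH L\sigma^2}{nKT}}+\Big(\frac{\bar\cH L\sigma}{\sqrt K\,Tpr}\Big)^{2/3}+\frac{\bar\cH}{TK\bar\gamma}\bigg).
\end{equation*}
\end{corollary}
\begin{proof}
As $\cH$ is nondecreasing in $\gamma$, it suffices to substitute
\begin{equation*}
\gamma=\min\Big\{\bar\gamma,\Big(\frac{n\bar\cH}{LKT\sigma^2}\Big)^{1/2},\Big(\frac{p^2r^2\bar\cH}{L^2K^2T\sigma^2}\Big)^{1/3}\Big\}
\end{equation*}
into \eqref{main}.
\end{proof}

Take $\bar\gamma$ of order $p^2q/(KL)$, and put $a=\sqrt{\bar\cH L\sigma^2/(KT)}$ and $b=\bar\cH L/(Tp^4q^2)$. The middle term above is at most $a^{2/3}b^{1/3}$, so the bound is $\cO(a+b)$. This gives the rate in \cite[Corollary~1]{cwb}.

The strongly-convex case uses the same lemma with $\omega<1$.

\begin{theorem}\label{thm2}\textbf{(Strongly-convex)}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{cond}, let $x^*$ minimize $f$ and let $\omega=1-\mu K\gamma/2$. Then, with absolute implied constants,
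\begin{align*}
\E|x^{T+1}-x^*|^2\le{}&\omega^T\Big(|x^0-x^*|^2+\cO\Big(\frac{\eta\eps R}{L}\Big)\Big)\\
&+\frac{4\gamma\sigma^2}{\mu n}+\cO\Big(\frac{\eps\sigma^2}{\mu LKr^2}\Big).
\end{align*}
\end{theorem}
\begin{proof}
Expand $f_i$ at a point $x'$, bounding $f_i(x)$ above by smoothness and $f_i(x^*)$ below by strong convexity. Subtract, and use $|x'-x^*|^2\ge\frac12|x-x^*|^2-|x-x'|^2$:
\begin{align}
\langle\nabla f_i(x'),x-x^*\rangle\ge{}&f_i(x)-f_i(x^*)\notag\\
&+\tfrac\mu4|x-x^*|^2-L|x-x'|^2.\label{perturbed}
\end{align}
Take $x=x^t$ and $x'=X_i^{t,k}$, and average over $i$ and $k$. With $Q_t=\|x^t-x^*\|^2$ and $f-f^*\ge|\nabla f|^2/(2L)$, this gives
\begin{equation*}
\E\langle\bar g^t,x^t-x^*\rangle\ge\tfrac1{2L}\|\nabla f(x^t)\|^2+\tfrac\mu4Q_t-Le_t^2.
\end{equation*}
Also $\|\bar g^t+N^t\|^2\le4\|\nabla f(x^t)\|^2+4L^2e_t^2+2\|N^t\|^2$. Expanding $Q_{t+1}$ and using \eqref{split} and $4L\eta\le\frac14$, we get
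\begin{equation*}
Q_{t+1}\le\omega Q_t+\tfrac{9\eta}{4L}\big(\cE_t-\tfrac13\|\nabla f(x^t)\|^2\big)+\tfrac{2\eta^2\sigma^2}{nK}.
\end{equation*}
Unroll this and apply Lemma~\ref{lem2}, noting that $\omega\ge1-r/8$ and $\sum_{t=1}^T\omega^{T-t}\le2/(\mu\eta)$.
\end{proof}

For $\kappa=0$ this implies \cite[Theorem~2]{cwb}, whose bound for sufficiently small $\gamma$ is $(1-\mu\eta/4)^T\mathcal{L}^1+\|(I-A)^{-1}b\|_1$. In that statement $\mathcal{L}^1\ge|x^0-x^*|^2+\gamma rR$, the entries of $A$ and $b$ are nonnegative, $A$ has spectral radius below one, and $A_{11}=1-\mu\eta/2$. Hence its last term is at least
\begin{equation*}
\frac{b_1}{1-A_{11}}+b_3\ge\frac{4\gamma\sigma^2}{\mu n}+\frac{2\gamma\sigma^2}{qK}.
\end{equation*}
Our two remainders are of order $\gamma^3R$ and $\gamma^2\sigma^2$. For small $\gamma$ they are at most $\gamma rR$ and $2\gamma\sigma^2/(qK)$, respectively.

\section{Counterexamples}
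\label{sec:V}
\textbf{Example 1: The printed noise terms.} Take $n=K=1$ and $f(x)=x^2/2$, with additive gradient noise of variance $\sigma^2$. SD-GT is then SGD, and $\E|f'(x^t)|^2\to\gamma\sigma^2/(2-\gamma)$. The bound printed in \cite[Theorem~1]{cwb} would make this limit $\cO(\gamma^2\sigma^2)$.

\textbf{Example 2: The sampled uplink.} The message $U^t$ includes the displacement caused by D2D mixing. That displacement has no factor $\gamma$. It cancels in a subnet mean but not in a sample mean, so a small step size cannot control it.

\begin{proposition}\label{prop}
Take one subnet of two clients, with $h_1=K=1$, $\sigma=0$, $x^0=1$, and
\begin{equation*}
f_1(x)=\tfrac32x^2,\quad f_2(x)=\tfrac12x^2,\quad
W=\tfrac18\begin{bmatrix}1&7\\7&1\end{bmatrix}.
\end{equation*}
Assumptions \ref{a1}--\ref{a4} hold, with $p=3/4$ and $q=7/16$. Under the sampled uplink, $\E x^t$ is unbounded for every sufficiently small $\gamma>0$.
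\end{proposition}
\begin{proof}
Here $P=J$, so $y^t=0$. The chosen client $i$ restarts at $X_i^{t,2}-(X_i^{t,1}-x^t)$, and therefore
\begin{equation*}
\E X^{t+1,1}=\E X^{t,2}-\tfrac12\E(X^{t,1}-x^t).
\end{equation*}
Since $\E x^{t+1}=\E x^t+\E J(X^{t,2}-X^{t,1})$, induction gives $\E JX^{t,1}=\E x^t$. Put $a_t=\E x^t$, $b_t=\E(X_1^{t,1}-X_2^{t,1})$, and $c_t=\E(z_1^t-z_2^t)$. The two expected gradients have mean $2a_t+b_t/2$ and difference $2a_t+2b_t$, and $W$ multiplies differences by $-3/4$. So $(a_t,b_t,c_t)^\top=M^{t-1}(1,0,0)^\top$, where
\begin{equation*}
M=\begin{bmatrix}
1-2\gamma&-\gamma/2&0\\
3\gamma/2&-5/4+3\gamma/2&3\gamma/4\\
-7/2&-7/2&-3/4
\end{bmatrix}.
\end{equation*}
At $\gamma=0$ this matrix has the eigenvalue $-5/4$. For small $\gamma>0$ it therefore has an eigenvalue $\nu$ with $|\nu|>1$. Let $\ell\ne0$ satisfy $\ell M=\nu\ell$.

Suppose $\ell_1=0$. Multiplying $M(1,0,-2)^\top=(1-2\gamma,0,-2)^\top$ by $\ell$ gives $\nu\ell_3=\ell_3$, so $\ell_3=0$. The third column of $M$ then gives $\ell_2=0$, a contradiction. Hence $\ell(a_t,b_t,c_t)^\top=\nu^{t-1}\ell_1$ is unbounded. If $a_t$ were bounded, the first row of $M$ would bound $b_t$ and the second would bound $c_t$. So $a_t$ is unbounded.
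\end{proof}

Let $\overline{x}^t$ be $x^t$ itself, or its average over some or all of the sample sets. Then $\E|\overline{x}^t|^2\ge|\E x^t|^2$ is unbounded. As $f(x)=x^2$ and $\sigma=0$, Theorems 1 and 2 of \cite{cwb} would each make it bounded. Both therefore fail for the sampled uplink, and some added hypothesis, such as our bound on $\kappa$, is necessary.

\section{Conclusion}
\noindent One estimate on the accumulated drift gives both convergence theorems for SD-GT. For the recursion analyzed in \cite{cwb}, it recovers the guarantees under the original assumptions, with better dependence on sampling and mixing. For the sampled uplink the unrestricted claim is false, and we proved convergence when the sampling variance factor is small. We have not determined the exact threshold for that factor.

\appendix

\subsection{Notation}
Let $G^t=\nabla F(x^t)$. The \textbf{tracking errors} are
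\begin{equation*}
Y^t=y^t+(P-J)G^t,\qquad Z^t=z^t+(I-P)G^t.
\end{equation*}
They satisfy $PZ^t=0$, $R=\|Y^1\|^2/p+\|Z^1\|^2/q$, and
\begin{equation}
G^t+y^t+z^t=\nabla f(x^t)+Y^t+Z^t.\label{dir}
\end{equation}
The \textbf{drift at the start of a round} is $\hat e_t=\|X^{t,1}-x^t\|$, so $\hat e_1=0$. Finally, put
\begin{align*}
u_t&=\|\nabla f(x^t)\|+\sigma/\sqrt K+Le_t+\|\delta^t\|,\\
v_t&=2u_t+\|Y^t\|+\|Z^t\|.
\end{align*}
All these numbers are finite, because the gradients grow at most linearly and the noise has finite variance. Both lemmas use Assumptions \ref{a1}--\ref{a3} and \eqref{cond}.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem1}(One-round lemma) We have $e_t\le\hat e_t+\eta v_t$ and
\begin{align*}
\|Y^{t+1}\|&\le(1-p/4)\|Y^t\|+2u_t,\\
\|Z^{t+1}\|&\le(1-q/2)\|Z^t\|+3u_t,\\
\hat e_{t+1}&\le(1-p/4)\hat e_t+\eta v_t.
\end{align*}
\end{lemma}
\begin{proof}
A client of subnet $s$ is missed with probability $\beta_s\le\sqrt{1-p}$, and $(1-p)^{1/4}\le1-p/4$. So, for any $V$ determined before the draw of $D^t$,
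\begin{equation}
\|(I-D^t)V\|\le(1-p/4)\|V\|.\label{miss}
\end{equation}
Next, for fixed matrices $M_k$ of spectral norm at most one,
\begin{equation}
\Big\|\frac1K\sum_{k=1}^KM_k(g^{t,k}-G^t)\Big\|\le Le_t+\frac{\sigma}{\sqrt K}.\label{noise}
\end{equation}
Indeed, $\|\nabla F(X^{t,k})-G^t\|\le Le_t$, and the terms $M_k(g^{t,k}-\nabla F(X^{t,k}))$ are orthogonal martingale differences of norm at most $\sigma$. By \eqref{server} and \eqref{noise}, $\|x^{t+1}-x^t\|\le\eta u_t$. Since $L\eta\le1$, each of $G^{t+1}-G^t$, $g^t-G^t$, and $g^t+\delta^t-G^t$ has norm at most $u_t$.

Substituting the definitions of $Y^t,Z^t$ into \eqref{y} and \eqref{z} gives
\begin{align*}
Y^{t+1}={}&(I-D^t)Y^t-D^t(P-J)(g^t+\delta^t-G^t)\\
&+(P-J)(G^{t+1}-G^t),\\
Z^{t+1}={}&(W-P)Z^t-(I-W)(g^t-G^t)\\
&+(I-P)(G^{t+1}-G^t).
\end{align*}
The matrices $W-P$ and $I-W$ have spectral norms at most $1-q/2$ and $2$. The triangle inequality and \eqref{miss} now give the bounds on $Y^{t+1}$ and $Z^{t+1}$.

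Unrolling \eqref{local} and using \eqref{dir}, we have for $0\le k\le K$
\begin{multline*}
X^{t,k+1}-x^t=W^k(X^{t,1}-x^t)\\
-\gamma\sum_{j=1}^kW^{k+1-j}\big(g^{t,j}-G^t+\nabla f(x^t)+Y^t+Z^t\big).
\end{multline*}
Apply \eqref{noise} with $M_j=W^{k+1-j}$ for $j\le k$ and $M_j=0$ otherwise. This yields $e_t\le\hat e_t+\eta(v_t-u_t)$. Finally, by \eqref{reset},
\begin{equation*}
X^{t+1,1}-x^{t+1}=(I-D^t)\big[(X^{t,K+1}-x^t)-(x^{t+1}-x^t)\big].
\end{equation*}
Using \eqref{miss} on the first difference only, we get $\hat e_{t+1}\le(1-p/4)e_t+\eta u_t$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem2}(Drift lemma) There is an absolute constant $C$ such that, for all $T\ge1$ and $1-r/8\le\omega\le1$,
\begin{multline*}
\sum_{t=1}^T\omega^{T-t}\Big(\cE_t-\frac13\|\nabla f(x^t)\|^2\Big)\\
\le C\eps\Big(\frac{\sigma^2}{Kr^2}\sum_{t=1}^T\omega^{T-t}+\omega^TR\Big).
\end{multline*}
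\end{lemma}
\begin{proof}
Consider the norm $[a]=(\sum_{t=1}^T\omega^{T-t}a_t^2)^{1/2}$ on sequences. We write $[\delta]$, $[\nabla f]$, and $[1]$ for its values on $\|\delta^t\|$, $\|\nabla f(x^t)\|$, and the constant sequence $1$.

Suppose nonnegative sequences satisfy $a_{t+1}\le(1-\theta)a_t+b_t$, with $r/4\le\theta\le1$. By convexity, $a_{t+1}^2\le(1-\theta)a_t^2+b_t^2/\theta$. Summing with weights $\omega^{T-t}$ gives $\omega[a]^2-\omega^Ta_1^2\le(1-\theta)[a]^2+[b]^2/\theta$. Since $\omega-1+\theta\ge\theta/2$,
\begin{equation*}
[a]\le\sqrt2\,[b]/\theta+a_1\sqrt{2\omega^T/\theta}.
\end{equation*}
Apply this to the three recursions of Lemma~\ref{lem1}. Using $2+14\sqrt2\le22$, $1+4\sqrt2\le7$, and Cauchy--Schwarz for the two initial terms, we get
\begin{equation}
[v]\le\frac{22}{r}[u]+4\sqrt{\omega^TR},\qquad [e]\le\frac{7\eta}{p}[v].\label{forward}
\end{equation}
Because $(I-P)y^t=(I-P)Y^t$, we have $\|(I-P)U^t\|\le2e_t+\eta v_t$. So \eqref{var} gives $[\delta]\le15\sqrt\kappa\,[v]/p$.

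We now close the loop. By \eqref{cond}, $L[e]+[\delta]\le\frac{15r}{700}[v]\le\frac r{44}[v]$, and so
\begin{equation*}
[u]\le[\nabla f]+\frac{\sigma[1]}{\sqrt K}+\frac r{44}[v].
\end{equation*}
Insert this into \eqref{forward} and move $[v]/2$ to the left:
\begin{equation}
[v]\le\frac{44}{r}[\nabla f]+\Big(\frac{44\sigma[1]}{r\sqrt K}+8\sqrt{\omega^TR}\Big).\label{closed}
\end{equation}
The bounds on $[e]$ and $[\delta]$ give $\sum_t\omega^{T-t}\cE_t\le\lambda[v]^2$, where $\lambda=(49L^2\eta^2+450L\eta\kappa)/p^2\le450\eps$. By \eqref{cond}, also $\lambda\le49(L\eta+\sqrt\kappa)^2/p^2\le(r/100)^2$. Square \eqref{closed} using $(a+b)^2\le\frac32a^2+3b^2$, and multiply by $\lambda$. The coefficient of $[\nabla f]^2$ is at most $\frac32(0.44)^2<\frac13$, and the rest is at most $C\eps(\sigma^2[1]^2/(Kr^2)+\omega^TR)$.
\end{proof}

\begin{thebibliography}{11}
\bibitem{cwb} E. Chen, S. Wang, and C. G. Brinton, ``Taming subnet-drift in D2D-enabled fog learning: A hierarchical gradient tracking approach,'' in \emph{Proc. IEEE INFOCOM}, 2024. arXiv:2312.04728.
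\bibitem{cwbj} E. Chen, S. Wang, and C. G. Brinton, ``A hierarchical gradient tracking algorithm for mitigating subnet-drift in fog learning networks,'' \emph{IEEE/ACM Trans. Netw.} arXiv:2409.17430.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{kgt} Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, ``Decentralized gradient tracking with local steps,'' arXiv:2301.01313, 2023.
\bibitem{fang} W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, ``Hierarchical federated learning with multi-timescale gradient correction,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{rodio} A. Rodio, G. Neglia, Z. Chen, and E. G. Larsson, ``A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs.\ sampled-to-all communication,'' arXiv:2511.11560, 2025.
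\bibitem{nos} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017. arXiv:1607.03218.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{nguyen} E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, ``On the performance of gradient tracking with local updates,'' arXiv:2210.04757, 2022.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{acs} S. A. Alghunaim, H. Cai, and A. H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.
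\end{thebibliography}

\end{document}
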